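# Deep Linear Networks with Nonsmooth Loss: Width Determines Which Kinks Are Harmless

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep linear network without a bottleneck has no sub-optimal local minima if its loss is convex and differentiable, but a kink in the loss can create one. We determine, for every choice of depth and widths, the smallest dimension that the subdifferential can have at such a minimum. There are two exact thresholds, one for general convex losses and one, usually larger, for piecewise linear losses. If all layers have width $d\ge2$, the smallest dimensions are $3$ and $2d-1$. As a consequence, with $d$ inputs and $d$ outputs, the worst-group loss over $K$ groups is guaranteed to have no sub-optimal local minima from width $d-1+\min\{\lfloor\sqrt K\rfloor,d\}$ on, and this is the smallest bottleneck-free width with that guarantee.

## 1. Introduction

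A deep linear network with $L\ge2$ layers and widths $d_0,\dots,d_L$ sends an input $\mathbf x$ to $\mu(W)\mathbf x$, where
$$\mu(W):=W_L\cdots W_1,\qquad W_k\in\mathbb R^{d_k\times d_{k-1}}.$$
Write $n=d_0$ for the number of inputs, $m=d_L$ for the number of outputs, and $r=\min\{d_1,\dots,d_{L-1}\}$ for the smallest hidden width. Training minimizes
$$\mathcal L(W)=f(\mu(W))\tag{1}$$
for a convex function $f:\mathbb R^{m\times n}\to\mathbb R$. Typically $f$ is an empirical loss $\frac1N\sum_i\ell(A\mathbf x^{(i)},\mathbf y^{(i)})$, or the largest of $K$ such losses computed on $K$ groups of data (Sagawa et al., 2020).

Laurent & von Brecht (2018a) proved that every local minimizer of (1) is global if $f$ is differentiable and $r\ge\min\{m,n\}$. They also gave a nondifferentiable counterexample, with $m=2$ and $n=r=1$, and traced the failure to the fact that the subdifferential is a segment rather than a point. This diagnosis raises a quantitative question: *how large must the subdifferential be in order to trap a given network?*

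We answer this question exactly. Define the **kink dimension** $s(A)$ as the dimension of the affine hull of $\partial f(A)$. It vanishes precisely where $f$ is differentiable. It is at most $K-1$ for a maximum of $K$ differentiable convex functions, and for the $\ell_1$ loss it is at most the number of scalar residuals that equal zero.

Let $M=\max\{m,n\}$. For $r\le m+n-2$ set
$$\kappa:=\max\{1,r-m+2\}\cdot\max\{1,r-n+2\},\qquad
\kappa_0:=\begin{cases}r+1&\text{if } r<M,\\ M(r-M+2)&\text{if } r\ge M,\end{cases}\tag{2}$$
and for $r\ge m+n-1$ set $\kappa=\kappa_0=\infty$. Given a local minimizer $\hat W$ of (1) with product $\hat A=\mu(\hat W)$, we consider two alternative hypotheses:

- (i) $s(\hat A)<\kappa-1$.
- (ii) $s(\hat A)<\kappa_0-1$, and $f$ is piecewise linear, i.e. a maximum of finitely many affine functions.

**Theorem 1.** *If either (i) or (ii) holds, then $\hat A$ minimizes $f$. In particular, $\hat W$ is a global minimizer of (1).*

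The proof uses only linear algebra and calculus. Neither threshold can be raised, even for standard losses.

**Theorem 2.** *Fix any depth and any widths with $r\le m+n-2$.*

- *(i) If $r\ge\min\{m,n\}$, there are $\kappa$ groups of data whose worst-group mean squared error has a sub-optimal local minimizer with $s(\hat A)=\kappa-1$.*
- *(ii) There is a data set whose $\ell_1$ loss has a sub-optimal local minimizer with $s(\hat A)=\kappa_0-1$.*

We have $\kappa\ge2$ exactly when $r\ge\min\{m,n\}$, so the case $s=0$ of Theorem 1 contains the theorem of Laurent & von Brecht. Their counterexample has $\kappa=\kappa_0=2$. Other architectures are more robust. If all widths equal $d\ge2$ then $\kappa=4$ and $\kappa_0=2d$, so no kink of dimension one or two can trap the network. With the $\ell_1$ loss, every sub-optimal local minimizer of this network fits at least $2d-1$ scalar targets exactly.

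For worst-group losses the hypothesis can be checked before training. The two theorems give the following criterion, where for $K>\kappa$ we repeat a group in Theorem 2.

**Corollary.** *Let $r\ge\min\{m,n\}$. The loss (1) is free of sub-optimal local minimizers for every maximum $f$ of $K$ differentiable convex functions if and only if $K<\kappa$.*

If $n\ge m+K$, the smallest such width is $m+K-1$, so each additional group costs one neuron. If $m=n=d$, it is $d-1+\min\{\lfloor\sqrt K\rfloor,d\}$. Depth plays no role.

Most earlier work on (1) concerns smooth losses. Baldi & Hornik (1989) and Kawaguchi (2016) treat the squared error. For differentiable convex losses, Zhang (2019) reduces the existence of sub-optimal local minima to the two-layer case, and Trager et al. (2020) show that such minima must have maximal rank. We extend the latter statement to kinks in Section 3.

For nonsmooth losses, Laurent & von Brecht (2018b) treat the binary hinge loss. The general tool has been local openness of $\mu$, which transfers local minima for every $f$ (Nouiehed & Razaviyayn, 2018) and is necessary for that purpose (Levin et al., 2022). For two layers, the case $r\ge m+n-1$ of Theorem 1 follows from the openness criterion of Behrends (2017). Our contribution lies in the range $r\le m+n-2$, where $\mu$ is not open and the outcome depends on the kink. We know of no earlier result relating the width to the dimension of the subdifferential. A square root of the number of constraints also appears in the Burer–Monteiro theory of semidefinite programs (Boumal et al., 2016). That guarantee concerns symmetric factorizations and generic costs, whereas ours holds for all data.

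Three ingredients of our argument have precedents. The strategy of perturbing a minimizer without changing its product is due to Laurent & von Brecht (2018a). The limit argument in Claim 4 is a standard device for spaces of matrices of bounded rank and locally linearly dependent operators (see de Seguins Pazzis, 2013). The rectangular blocks in our examples are the complete bipartite obstructions known from orthogonal representations of graphs (Lovász et al., 1989; Conca & Welker, 2018).

## 2. Proof of Theorem 1

We deduce Theorem 1 from a statement about the map $\mu$ alone. Matrices carry the Frobenius inner product. For an integer $c\ge0$, call a pair of integers $a,b\ge0$ *admissible* if
$$a+b+c\ge r,\qquad a+c\le m-1,\qquad b+c\le n-1.\tag{3}$$
Let $\kappa_c$ be the minimum of $(a+1)(b+1)$ over admissible pairs, with $\min\emptyset=\infty$. Decreasing $n$ or increasing $r$ can only increase $\kappa_c$. If $c\le r$ and $\kappa_c<\infty$, the minimum is attained with $a+b+c=r$.

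This notation agrees with (2), and $\kappa=\min_c\kappa_c$. Indeed, (3) has no solution if $r\ge m+n-1$. Otherwise (3) forces $a\ge(r-n+1)_+$ and $b\ge(r-m+1)_+$, and these two values are admissible for $c=r-a-b\ge0$. This gives $\kappa$. For $c=0$ and $a+b=r$, the product is smallest when $\max\{a,b\}$ takes its largest possible value $\min\{r,M-1\}$. This gives $\kappa_0$.

Let $S\subseteq\mathbb R^{m\times n}$ be a linear subspace and $P$ the orthogonal projection onto it. Call $W$ **$S$-regular** if the differential of $P\circ\mu$ at $W$ maps onto $S$.

**Theorem 3.** *Let $\hat W$ be any tuple of weights, and let $\hat A=\mu(\hat W)$.*

- *(a) If $\dim S<\kappa_{\operatorname{rank}\hat A}$, every neighborhood of $\hat W$ contains an $S$-regular point $W$ with $\mu(W)=\hat A$.*
- *(b) If $\dim S<\kappa_0$, every neighborhood of $\hat W$ contains an $S$-regular point $W$ with $P\mu(W)=P\hat A$. Consequently $P\circ\mu$ is an open map into $S$.*

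To obtain Theorem 1, take $S=\operatorname{span}\partial f(\hat A)$, so that $\dim S\le s(\hat A)+1$. The directional derivative
$$f'(\hat A;D)=\max_{G\in\partial f(\hat A)}\langle G,D\rangle$$
depends only on $PD$. Suppose that $\hat A$ does not minimize $f$, and choose $D$ with $f'(\hat A;D)<0$. Let $\mathcal O$ be an open neighborhood of $\hat W$ on which $\mathcal L\ge f(\hat A)$.

Under (i), part (a) gives $W\in\mathcal O$ with $\mu(W)=\hat A$ and a direction $\dot W$ with $P\,d\mu_W(\dot W)=PD$. Since $f$ is locally Lipschitz,
$$\mathcal L(W+\tau\dot W)=f(\hat A)+\tau f'(\hat A;D)+o(\tau)<f(\hat A)$$
for small $\tau>0$, a contradiction.

Under (ii), we have $f(A)=f(\hat A)+f'(\hat A;A-\hat A)$ near $\hat A$. Shrink $\mathcal O$ so that this identity holds on $\mu(\mathcal O)$. By openness, for small $\tau>0$ some $W\in\mathcal O$ satisfies $P\mu(W)=P(\hat A+\tau D)$. Then $\mathcal L(W)=f(\hat A)+\tau f'(\hat A;D)<f(\hat A)$, again a contradiction.

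The proof of Theorem 3 needs some notation and a counting lemma. The chain rule shows that the orthogonal complement in $S$ of the image of $d(P\circ\mu)_W$ is
$$Z(W):=\big\{G\in S:\ (W_L\cdots W_{k+1})^T\,G\,(W_{k-1}\cdots W_1)^T=0\ \text{ for }1\le k\le L\big\},\tag{4}$$
where empty products are identity matrices. Thus $W$ is $S$-regular if and only if $Z(W)=\{0\}$. With $X=W_L\cdots W_2$ and $Y=W_1$ we also set
$$Z_*(W):=\{G\in S:\ X^TG=0,\ GY^T=0\}=\{G\in Z(W):\ GW_1^T=0\}.\tag{5}$$
Blocks with no rows or no columns are allowed throughout.

**Lemma 1.** *Let $\mathcal T\subseteq\mathbb R^{m\times n}$ be a subspace and $u\in\mathbb R^m$. Suppose that*
$$\dim\{H^Tu:\ H\in\mathcal T,\ U^TH=0\}\ge e$$
*for all $U$ in a nonempty open subset of $\mathbb R^{m\times a}$. Then $\dim\mathcal T\ge(a+1)e$.*

*Proof.* For a matrix $U$ with $m$ rows, let $\rho(U)$ be the rank of the linear map $H\mapsto U^TH$ on $\mathcal T$. Appending a column $x$ raises this rank by
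$$\rho([U,x])-\rho(U)=\dim\{H^Tx:\ H\in\mathcal T,\ U^TH=0\}.$$
This increment cannot grow when further columns are added to $U$.

Let $\varphi(i)$ be the maximum of $\rho$ on $\mathbb R^{m\times i}$. It is attained wherever a certain nonzero polynomial (a minor) does not vanish, and hence on a dense open set. The hypothesis therefore gives $\varphi(a+1)-\varphi(a)\ge e$. For $i\ge1$, choose $U\in\mathbb R^{m\times(i-1)}$ and vectors $x,x'$ such that $U$, $[U,x]$ and $[U,x,x']$ all attain the maximum. Then
$$\varphi(i+1)-\varphi(i)\le\rho([U,x'])-\rho(U)\le\varphi(i)-\varphi(i-1).$$
So each of the first $a+1$ increments of $\varphi$ is at least $e$, and $\dim\mathcal T\ge\varphi(a+1)\ge(a+1)e$. ∎

**Proof of Theorem 3.** The openness assertion follows from the rest of (b), because a smooth map is open at each point where its differential is surjective.

We prove the two approximation statements together, by induction on $L$. Let
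$$\mathcal F=\{W:\mu(W)=\hat A\}\ \text{ in case (a)},\qquad \mathcal F=\{W:P\mu(W)=P\hat A\}\ \text{ in case (b)}.$$
Assume for a contradiction that $\hat W$ has an open neighborhood $\mathcal O$ such that $\mathcal F\cap\mathcal O$ contains no $S$-regular point. The induction hypothesis is used only in the first claim, which moves the obstruction to the first hidden layer.

**Claim 1.** *$Z_*(W)\ne\{0\}$ for every $W\in\mathcal F\cap\mathcal O$.*

*Proof.* If $L=2$ or $W_1=0$, then $Z_*(W)=Z(W)$ and there is nothing to prove. Otherwise, suppose that $Z_*(W)=\{0\}$. Injectivity of a linear map is an open condition, so $Z_*$ also vanishes near $W$.

Let $n'=\operatorname{rank}W_1$. Write $W_1=JQ$, where $J^TJ=I_{n'}$ and $Q\in\mathbb R^{n'\times n}$ is surjective. Consider the network and subspace
$$\Omega=(W_2J,W_3,\dots,W_L),\qquad S'=\{GQ^T:G\in S\}.$$
This network has $L-1$ layers, $n'\le n$ inputs, and hidden widths at least $r$. Moreover $\dim S'\le\dim S$, and $\mu(\Omega)$ has the same rank as $\mu(\Omega)Q=\mu(W)$. The induction hypothesis therefore gives $S'$-regular points $\Omega'=(\Omega_2',W_3',\dots,W_L')$ arbitrarily close to $\Omega$ for which $\mu(\Omega')-\mu(\Omega)$ is zero in case (a), and orthogonal to $S'$ in case (b).

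Complete $W_3',\dots,W_L'$ to a tuple $W'$ by setting
$$W_1'=W_1,\qquad W_2'=W_2+(\Omega_2'-W_2J)J^T.$$
Then $W_2'J=\Omega_2'$ and $\mu(W')=\mu(\Omega')Q$, so $W'\in\mathcal F$. If $\Omega'$ is close enough to $\Omega$, then also $W'\in\mathcal O$ and $Z_*(W')=\{0\}$.

Let $G\in Z(W')$. The conditions (4) with $k\ge2$ imply that $GQ^T\in S'$ satisfies all the conditions (4) for $\Omega'$; for $k=2$, multiply on the right by $J$. Regularity of $\Omega'$ gives $GQ^T=0$. Hence $GW_1^T=0$, and $G\in Z_*(W')=\{0\}$ by (5). Thus $W'$ is $S$-regular, contrary to our assumption. ∎

Let $\mathcal G$ be the set of points of $\mathcal F\cap\mathcal O$ at which $\dim Z_*$ is smallest. The space $Z_*(W)$ is the kernel of a linear map that depends continuously on $W$. It follows that $\mathcal G$ is open in $\mathcal F$, and that the orthogonal projection onto $Z_*(W)$ is continuous on $\mathcal G$. Fix a point $W\in\mathcal G$ at which $Y=W_1$ has the largest rank among points of $\mathcal G$.

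**Claim 2.** *After a change of basis in the first hidden layer,*
$$X=\begin{bmatrix}C&U_0&0\end{bmatrix},\qquad Y=\begin{bmatrix}B\\0\\V_0^T\end{bmatrix},\tag{6}$$
*where the three blocks have sizes $c,a,b$ satisfying (3), the matrix $[C,U_0]$ is injective, and $c=\operatorname{rank}\mu(W)$.*

*Proof.* Claim 1 implies $\operatorname{rank}X\le m-1$ and $\operatorname{rank}Y\le n-1$. Choose $0\ne v\in\ker Y$. If some $w\in\ker X$ lay outside $\operatorname{im}Y$, then replacing $Y$ by $Y+\tau wv^T$ would preserve the product and raise the rank. For small $\tau\ne0$ the new point would lie in $\mathcal G$, which contradicts the choice of $W$. Therefore $\ker X\subseteq\operatorname{im}Y$.

Take $b$ vectors forming a basis of $\ker X$. Extend them by $c$ vectors to a basis of $\operatorname{im}Y$, and by $a$ more to a basis of $\mathbb R^{d_1}$. Ordering the three groups as $c,a,b$ gives (6), with $\operatorname{rank}X=c+a$ and $\operatorname{rank}Y=c+b$. Together with $a+b+c=d_1\ge r$, this proves (3). Finally, $C$ is injective and $B$ is surjective, so $XY=CB$ has rank $c$. ∎

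The change of basis is a linear isomorphism of the weight space that preserves $\mu$ and $Z_*$, so we work in the new basis. The blocks $U_0$ and $V_0$ do not affect the product, and we now vary them.

Choose $\Lambda$ with $\Lambda C=0$ and $\Lambda U_0=I_a$. Let $W(U,V)$ be obtained from $W$ by replacing $V_0$ with $V$ in $W_1$, and replacing $W_L$ with $(I+(U-U_0)\Lambda)W_L$. This tuple satisfies (6) with $U,V$ in place of $U_0,V_0$, and its product is still $CB$. It therefore lies in $\mathcal G$ for all $(U,V)$ in some open neighborhood $\mathcal U\times\mathcal V$ of $(U_0,V_0)$.

Project a fixed nonzero element of $Z_*(W)$ onto $Z_*(W(U,V))$, and call the result $G(U,V)$. It depends continuously on $(U,V)$. After shrinking $\mathcal U$ and $\mathcal V$, we can thus fix $u\in\mathbb R^m$ such that
$$g(U,V):=G(U,V)^Tu\ne0\qquad\text{on }\mathcal U\times\mathcal V.$$
By (5) and (6), this vector satisfies $Bg(U,V)=0$ and $V^Tg(U,V)=0$. For $U\in\mathcal U$ define
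$$\mathcal T=\{H\in S:C^TH=0\},\qquad \mathcal T_U=\{H\in\mathcal T:U^TH=0\},$$
$$R_U=\{H^Tu:H\in\mathcal T_U\},\qquad E_U=\operatorname{span}\{g(U,V):V\in\mathcal V\}.$$
Since $G(U,V)\in\mathcal T_U$, we have $E_U\subseteq R_U\cap\ker B$. Set
$$t:=\min_{U\in\mathcal U}\dim(BR_U),\qquad 0\le t\le c.$$

**Claim 3.** *We have $\dim E_U\ge b+1$ for all $U\in\mathcal U$, and $\dim\mathcal T\ge(a+1)(b+1+t)$.*

*Proof.* If $\dim E_U\le b$, then $V^T$ is injective on $E_U$ for a dense set of $V\in\mathbb R^{n\times b}$. But for every $V\in\mathcal V$ it annihilates the nonzero vector $g(U,V)\in E_U$. This proves the first assertion. It follows that
$$\dim R_U=\dim(R_U\cap\ker B)+\dim(BR_U)\ge b+1+t$$
for all $U\in\mathcal U$, and Lemma 1 gives the second assertion. ∎

In case (a) we have $c=\operatorname{rank}\hat A$, and Claim 3 gives $\dim S\ge(a+1)(b+1)\ge\kappa_c$. This is the desired contradiction.

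In case (b) the set $\mathcal F$ is larger, since the product may move in directions orthogonal to $S$. These extra perturbations force $S$ to contain further matrices outside $\mathcal T$.

**Claim 4.** *In case (b), the space $C^TS=\{C^TH:H\in S\}$ has dimension at least $(c-t)(b+1)$.*

*Proof.* Fix $U\in\mathcal U$ with $\dim(BR_U)=t$, and take any $V\in\mathcal V$. Write $X,Y,G,g$ for the objects attached to $W(U,V)$.

Let $\Delta\in\mathbb R^{d_1\times n}$ be orthogonal to the space $X^TS$, which means that $P(X\Delta)=0$. Replacing $Y$ by $Y+\tau\Delta$ keeps the weights in $\mathcal F$, and hence in $\mathcal G$ for small $\tau$. By continuity of the projection onto $Z_*$, there are $G_\tau\in\mathcal T_U$ with
$$(Y+\tau\Delta)G_\tau^T=0,\qquad G_\tau\to G\ \text{ as }\tau\to0.$$
Apply this identity to $u$ and keep the first $c$ coordinates. If $\Delta_1$ denotes the first $c$ rows of $\Delta$, we obtain
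$$\Delta_1G_\tau^Tu=-\tau^{-1}BG_\tau^Tu\in BR_U\qquad(\tau\ne0).$$
The subspace $BR_U$ is closed and does not depend on $\tau$, so $\Delta_1g\in BR_U$.

Now let $z\in\mathbb R^c$ be orthogonal to $BR_U$. Then $\langle zg^T,\Delta_1\rangle=z^T\Delta_1g=0$. Thus $zg^T$, padded below with $a+b$ zero rows, is orthogonal to every $\Delta\in(X^TS)^\perp$, and so it belongs to $X^TS$. Its first $c$ rows give $zg^T\in C^TS$.

As $V$ was arbitrary, $C^TS$ contains $zh^T$ for every $z\in(BR_U)^\perp$ and every $h\in E_U$. By Claim 3, these matrices span a space of dimension at least $(c-t)(b+1)$. ∎

The space $\mathcal T$ is the kernel of $H\mapsto C^TH$ on $S$. Claims 3 and 4 therefore yield
$$\dim S\ge(a+1)(b+1+t)+(c-t)(b+1).$$
The right side is affine in $t\in[0,c]$. Evaluating it at the endpoints gives
$$\dim S\ge\min\{(a+c+1)(b+1),\ (a+1)(b+c+1)\}.$$
By (3), both $(a+c,b)$ and $(a,b+c)$ are admissible pairs in the definition of $\kappa_0$. Hence $\dim S\ge\kappa_0$, which is the contradiction in case (b). ∎

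## 3. Concluding Remarks

We close by showing that the thresholds are attained, and by recording what else Theorem 3 gives.

First, every solution of (3) with $a+b+c=r$ gives weights near which one coordinate of the product is controlled by a few others. With $e_i$ denoting standard basis vectors, put
$$\hat X=\sum_{i=1}^{c+a}e_ie_i^T\in\mathbb R^{m\times r},\qquad
\hat Y=\sum_{i=1}^{c}e_ie_i^T+\sum_{j=1}^{b}e_{c+a+j}e_{c+j}^T\in\mathbb R^{r\times n}.$$
Define $\hat W$ by taking $\hat Y$ as the first layer, $\hat X$ as the last, and $I_r$ for all others, each padded with zeros to the required size. Then $\hat A=\sum_{i\le c}e_ie_i^T$.

Let the *block* consist of the rows $c+1,\dots,c+a+1$ and the columns $c+1,\dots,c+b+1$, and call its bottom right position the *corner*. For $A$ near $\hat A$, partition the first $c+a+1$ rows and the first $c+b+1$ columns after index $c$, and form the Schur complement
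$$\Sigma(A)=A_{22}-A_{21}A_{11}^{-1}A_{12}\in\mathbb R^{(a+1)\times(b+1)}.$$
Here $A_{22}$ is the restriction of $A$ to the block. Write $\sigma(A)$ for the corner entry of $\Sigma(A)$, and $\Sigma'(A)$ for the vector of its other entries.

**Lemma 2.** *For every $\varepsilon>0$, the inequality $|\sigma(\mu(W))|\le\varepsilon\|\Sigma'(\mu(W))\|_2$ holds for all $W$ sufficiently close to $\hat W$.*

*Proof.* Splitting the network at a hidden layer of width $r$ gives $\mu(W)=XY$, with $(X,Y)\to(\hat X,\hat Y)$ as $W\to\hat W$. Let $X_1,X_2$ be the first $c$ and the next $a+1$ rows of $X$. Let $Y_1,Y_2$ be the first $c$ and the next $b+1$ columns of $Y$. Then
$$\Sigma=X_2\Pi Y_2,\qquad \Pi=I_r-Y_1(X_1Y_1)^{-1}X_1.$$
The matrix $\Pi$ is a projection of rank $a+b$, and it tends to $\operatorname{diag}(0,I_{a+b})$.

Let $J$ consist of the last $a+b$ columns of $I_r$. Near $\hat W$ the matrix $J^T\Pi J$ is invertible, so the columns of $\Pi J$ span the range of $\Pi$, and $\Pi=\Pi J(J^T\Pi J)^{-1}J^T\Pi$. Split the columns of $X_2\Pi J$ and the rows of $(J^T\Pi J)^{-1}J^T\Pi Y_2$ into groups of sizes $a$ and $b$. This gives
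$$\Sigma=X_aY_a+X_bY_b,\qquad X_a\to\begin{bmatrix}I_a\\0\end{bmatrix},\qquad Y_b\to\begin{bmatrix}I_b&0\end{bmatrix}.$$
There are therefore vectors $p\to e_{a+1}$ and $q\to e_{b+1}$, each with last coordinate $1$, such that $p^TX_a=0$ and $Y_bq=0$. Then $p^T\Sigma q=0$. This identity expresses $\sigma$ as a linear combination of the entries of $\Sigma'$ with coefficients tending to zero. ∎

Second, standard losses exploit this lemma, which proves Theorem 2.

*Proof of Theorem 2.* For (ii), take $c=0$, $a+b=r$ and $(a+1)(b+1)=\kappa_0$. Then $\hat A=0$, and $\Sigma(A)$ is the restriction of $A$ to the block. Use each $e_j\in\mathbb R^n$ twice as an input. Let the $i$-th coordinates of its two targets be

- $1$ and $1$, if $(i,j)$ is the corner;
- $0$ and $0$, if $(i,j)$ is another position in the block;
- $1$ and $-1$, if $(i,j)$ lies outside the block.

Whenever all entries of $A$ lie in $[-1,1]$, the $\ell_1$ loss equals
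$$f(A)=f(0)+\tfrac1n\big(\|\Sigma'(A)\|_1-\sigma(A)\big).$$
Thus $s(0)=\kappa_0-1$, and Lemma 2 with $\varepsilon=1$ shows that $\hat W$ is a local minimizer. Let $E$ be the matrix with a $1$ at the corner and zeros elsewhere. It has rank one, so the network realizes it, and $f(E)<f(0)$. Hence $\hat W$ is sub-optimal.

For (i), take any solution of (3) with $a+b+c=r$ and $c<r$, and put $K=(a+1)(b+1)\ge2$. Let $E$ again be the matrix unit at the corner. The matrices supported on the other positions of the block form a space of dimension $K-1$. Let $G_1,\dots,G_K$ be the vertices of a regular simplex in this space, centered at zero.

Give group $i$ the inputs $e_1,\dots,e_n$, with targets the columns of $\hat A+\eta(E-G_i)$, where $\eta>0$ is chosen below. The norms $\|E-G_i\|$ all agree. With $D=A-\hat A$, the worst-group mean squared error therefore satisfies
$$n\big(f(A)-f(\hat A)\big)=\|D\|^2+2\eta\Big(\max_i\langle G_i,D\rangle-\langle E,D\rangle\Big).\tag{7}$$
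In particular, $s(\hat A)=K-1$.

The simplex contains a ball of some radius $\gamma>0$ about zero in its span. Also, $A_{21}$ and $A_{12}$ are submatrices of $D$, so the restriction of $D$ to the block is $\Sigma(A)+O(\|D\|^2)$. Lemma 2 with $\varepsilon=\gamma$ now shows that, for $A=\mu(W)$ and $W$ near $\hat W$,
$$\max_i\langle G_i,D\rangle-\langle E,D\rangle\ \ge\ \gamma\|\Sigma'(A)\|_2-|\sigma(A)|-\beta\|D\|^2\ \ge\ -\beta\|D\|^2,$$
where $\beta>0$ does not depend on $\eta$. For $\eta<1/(2\beta)$, the right side of (7) is then nonnegative, and $\hat W$ is a local minimizer.

The matrix $\hat A+\eta E$ has rank $c+1\le r$, so the network realizes it, and there (7) equals $-\eta^2$. Hence $\hat W$ is sub-optimal. If $r\ge\min\{m,n\}$, then (3) forces $c<r$, and we may choose $a,b,c$ with $K=\kappa$. ∎

The two constructions explain why there are two thresholds. At a product of positive rank, the term $A_{21}A_{11}^{-1}A_{12}$ offers a second-order escape route. A curved loss can block it with a quadratic term, as in (7). A piecewise linear loss must spend additional kinks to do so.

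Third, the result is exact rank by rank. The proof of Theorem 1 allows $\kappa_c$ in place of $\kappa$ in hypothesis (i), where $c=\operatorname{rank}\hat A$, and (7) attains this bound whenever $c<r$ and $\kappa_c<\infty$. Since $\kappa_c\ge r-c+1$, every local minimizer with
$$\operatorname{rank}\hat A+s(\hat A)<r$$
is global, with or without a bottleneck. The case $s=0$ recovers the maximal rank property of Trager et al. (2020).

Theorem 3(b) is exact as well. If $\kappa_0\le k\le mn$, take a $k$-dimensional subspace $S$ containing all matrices supported on the block of the $\ell_1$ example. Lemma 2 shows that $P\circ\mu$ is not open. Thus every system of $k$ independent linear measurements of a matrix product is an open function of the factors if and only if $k<\kappa_0$.

Finally, the number $\kappa$ also governs smooth nonconvex losses. Let $r\ge\min\{m,n\}$, let $f$ be twice continuously differentiable, and let $\hat W$ be a local minimizer of (1). Laurent & von Brecht (2018a, Theorem 3) prove that $\nabla f(\hat A)=0$, and they show with $x^2-y^2$ that $\hat A$ may still be a saddle. We can say how much positive curvature such a saddle needs:

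*If $\nabla^2f(\hat A)$ has a negative eigenvalue, then it has at least $\kappa-1$ positive eigenvalues, counted with multiplicity.*

To see this, let $S$ be spanned by the positive eigenspaces together with one eigenvector $D$ for a negative eigenvalue. Suppose that $\dim S<\kappa$. Theorem 3(a) gives $W$ arbitrarily close to $\hat W$ with $\mu(W)=\hat A$, and a direction $\dot W$ with $d\mu_W(\dot W)=D+D'$ for some $D'\in S^\perp$. The Hessian preserves $S^\perp$ and is negative semidefinite there. Hence
$$\mathcal L(W+\tau\dot W)\le f(\hat A)+\tfrac{\tau^2}{2}\langle D,\nabla^2f(\hat A)D\rangle+o(\tau^2),$$
which contradicts local minimality.

When $\kappa<\infty$, the bound is attained. Choose $a,b,c$ with $(a+1)(b+1)=\kappa$, and consider the polynomial
$$f(A)=\det(A_{11})^2\big(\|\Sigma'(A)\|_2^2-\sigma(A)^2\big).$$
Its Hessian at $\hat A$ has $\kappa-1$ positive eigenvalues and one negative eigenvalue, yet $\hat W$ is a local minimizer by Lemma 2. For $m=2$ and $n=r=1$, this polynomial is $x^2-y^2$.
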